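# CLUSTERED EXPONENTIALS, VARIABLE PROJECTION, AND THE COST OF THE KAUFMAN MODIFICATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Gauss-Newton algorithm for the variable projection functional (the RGN algorithm) and its modification by Kaufman have similar local convergence rates when residuals are small or the data set is large. It is shown here that they can nevertheless need very different numbers of steps. The problem is to fit a fixed number $m$ of exponentials with positive amplitudes whose rates coalesce at a value $\lambda\ge0$, while the data set grows fast enough to resolve them. The nonlinear parameters are the coefficients of the underlying differential equation, and full steps are taken from starting points on the scale of the cluster. In the limit, from almost every such point, the Kaufman algorithm terminates in exactly $m$ steps. For all but finitely many $\lambda$, and almost every such point, the RGN algorithm terminates in exactly $\lfloor\log_2m\rfloor+1$ steps. The solution is a Gauss quadrature rule. A Kaufman step supplies one of its missing orthogonality conditions, while an RGN step supplies half of them.

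**Key words.** separable least squares, variable projection, Kaufman's modification, exponential fitting, finite termination, quasi-orthogonal polynomials, large data sets

**AMS subject classifications.** 65K10, 65D32, 62J02

## 1. Introduction

Variable projection [4] replaces the minimization of $\|\mathbf y-\Phi(\beta)\alpha\|^2$ by that of $\|P(\beta)\mathbf y\|^2$, where $P=I-\Phi\Phi^+$. The Jacobian of $P\mathbf y$ is $K+L$, with

$$K\delta=-P\,\nabla_\beta\Phi[\delta]\,\Phi^+\mathbf y,\qquad L\delta=-(\Phi^+)^T\,\nabla_\beta\Phi[\delta]^T P\mathbf y. \tag{1.1}$$

The range of $L$ is orthogonal to $P\mathbf y$ and to the range of $K$. Two iterations $\beta\to\beta+\delta$ are in common use.

1. *The RGN algorithm.* The correction minimizes $\|P\mathbf y+K\delta\|^2+\|L\delta\|^2$.
2. *The Kaufman algorithm* [6]. The correction minimizes $\|P\mathbf y+K\delta\|^2$.

The available theory finds little to choose between them. Ruhe and Wedin [11] compare their asymptotic rates, and Chen et al. [3] obtain similar local error bounds for the two. Osborne [9] shows that both convergence multipliers tend to zero as the data set grows, and that the Kaufman iterates are close to those of Gauss-Newton on the unreduced problem. Recent work estimates the region of convexity about the solution [5, 7]. All these results are local. The software of O'Leary and Rust [8] retains $L$, although it is usually dropped.

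Osborne [9, §5] observes that it is hard to predict which method will take fewer iterations, and that eliminating the linear parameters can do surprisingly well in exponential fitting in spite of ill-conditioning. This suggests the question considered here. *How many steps does each algorithm take, from a general starting point, in the limit in which the ill-conditioning becomes extreme?*

Fix $m\ge1$, $\lambda\ge0$, distinct real numbers $\xi_1,\dots,\xi_m$, and amplitudes $w_j>0$. The data are

$$y_i=\sum_{j=1}^m w_je^{-(\lambda-h\xi_j)t_i}+\varepsilon_i,\quad i=1,\dots,n,\qquad \varepsilon\sim N(0,\sigma^2I_n).$$

The empirical distribution of the sample points $t_i=t_i^n\in[0,1]$ is assumed to converge weakly to a continuous density $\varrho$ with $\varrho(0)>0$. Equispaced points are an example. The cluster width $h=h_n>0$ satisfies

$$\Delta_n=h+\frac{\eta}{h^{2m-1}}\to0,\qquad \eta=\sigma\sqrt{\frac{\log n}{n}}. \tag{1.2}$$

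Exact data, $\sigma=0$, are allowed. These assumptions hold throughout.

The columns of $\Phi(\beta)$ are samples of a fundamental set of solutions of

$$d\Big(\frac{d}{dt}+\lambda\Big)\mu=0,\qquad d(x)=x^m+\beta_1x^{m-1}+\dots+\beta_m.$$

Parametrizations of this type are standard in methods descended from Prony's [10, 14]. The algorithms are invariant under affine changes of $\beta$, so the shift by $\lambda$ is only a notational device. An iterate is represented by the monic polynomial

$$b(\xi)=h^{-m}d(h\xi),$$

whose true value is $\pi_m(\xi)=\prod_j(\xi-\xi_j)$. The starting polynomial $b^{(0)}$ is real and independent of $n$. Thus the initial errors in the rates are $O(h)$, but they may be any multiple of the spacing of the true rates.

An algorithm has *termination number* $N$ at $b^{(0)}$ if the following holds with probability 1. The iterates $b_n^{(0)},\dots,b_n^{(N)}$ are defined for large $n$ and have limits as $n\to\infty$, and the last of these limits is the only one equal to $\pi_m$. The results are as follows.

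1. For every $\lambda\ge0$ and almost every $b^{(0)}$, the Kaufman algorithm has termination number $m$ (Theorem 3.3).
2. For all but finitely many $\lambda\ge0$ and almost every $b^{(0)}$, the RGN algorithm has termination number $\lfloor\log_2m\rfloor+1$ (Theorem 4.4).

In both cases, for large $n$, the later iterates converge to the least squares estimate taken over any fixed compact neighbourhood of $\pi_m$.

REMARK 1.1. The exponent $2m-1$ in (1.2) is the known resolution exponent for $m$ colliding sources [2]. Only the logarithm could be spared. Two different positive $m$-point measures can share their moments up to order $2m-2$, and the corresponding signals differ by $O(h^{2m-1})$. Expansions graded in powers of $h$ are also familiar from flat limits of kernel matrices [1].

Section 2 expresses the corrections in terms of power series and quadrature rules. The Kaufman algorithm is treated in Section 3 and the RGN algorithm in Section 4. The last section gives an example and discusses the scope of the results.

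## 2. The corrections for large data sets

Use the inner product $\langle\mathbf u,\mathbf v\rangle=n^{-1}\mathbf u^T\mathbf v$ and its norm on $\mathbb R^n$. Let $\mathcal W$ be the Banach algebra of real power series $f=\sum f_kz^k$ with $|f|=\sum|f_k|<\infty$, and define $\Psi:\mathcal W\to\mathbb R^n$ by

$$(\Psi f)_i=e^{-\lambda t_i}\sum_k f_k\frac{t_i^k}{k!}.$$

As $\|\Psi z^k\|\le1/k!$, convergence of the sample distribution gives

$$\langle\Psi f,\Psi\tilde f\rangle=(f,\tilde f)+o(1)|f||\tilde f|,\qquad (z^i,z^j)=G_{ij}=\int_0^1\frac{t^{i+j}}{i!\,j!}e^{-2\lambda t}\varrho(t)\,dt. \tag{2.1}$$

The form $(\cdot,\cdot)$ is positive definite. Let $p_j(z)$ be its monic orthogonal polynomials, let $\kappa_j=(p_j,p_j)$, and let $P_0$ project orthogonally onto the complement of the polynomials of degree less than $m$.

The normal tail bound shows that $|\langle\varepsilon,\Psi z^k\rangle|>3\eta$ has probability at most $2n^{-9(k!)^2/2}$. By the Borel-Cantelli lemma, with probability 1 and for all large $n$,

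$$|\langle\varepsilon,\Psi f\rangle|\le3\eta|f|,\qquad f\in\mathcal W. \tag{2.2}$$

The rest of the argument is deterministic. The polynomial $b$ ranges over a bounded set, $n$ is large, and constants $C$ do not depend on $n$.

Put $\mathcal M(f)=\sum_jw_jf(\xi_j)$ and

$$A(z)=1+\beta_1z+\dots+\beta_mz^m=1+O(h),\qquad Y(z)=\sum_kh^k\mathcal M(\xi^k)z^k.$$

Then $\mathbf y=\Psi Y+\varepsilon$. Taking Laplace transforms shows that the vectors $\Psi(z^j/A)$, $0\le j<m$, span the range of $\Phi$. Write the current fit as $\Phi\Phi^+\mathbf y=\Psi F$, where $AF$ is a polynomial of degree less than $m$. Let $\Pi$ delete the terms of degree less than $m$ from a series, and set

$$E=Y-F,\qquad R=\Pi(AY).$$

A correction is identified with $\delta(z)=\delta_1z+\dots+\delta_mz^m$. Except in $\Phi^+$, a superscript $+$ marks values at the next iterate.

LEMMA 2.1. *There are operators $J=J_n(A)$ on $\mathcal W$, tending to $P_0$ in operator norm uniformly in $b$, such that*

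$$E=JR+O(\eta), \tag{2.3}$$

$$P\mathbf y+K\delta=\Psi JR^\delta+P\varepsilon,\qquad R^\delta=R+\Pi(\delta F), \tag{2.4}$$

$$\langle L\delta,\Psi(z^j/A)\rangle=\langle\Psi E+\varepsilon,\Psi(\delta z^j/A^2)\rangle,\qquad 0\le j<m, \tag{2.5}$$

$$R^+=R^\delta+\Pi(\delta E). \tag{2.6}$$

*Proof.* Let $Jf=(f-\ell)/A$, where $\ell$ is the polynomial of degree less than $m$ for which $\Psi Jf=P\Psi(f/A)$. By (2.1), the normal equations for $\ell$ converge to those defining $P_0$. Hence $J\to P_0$. Also $J=J\Pi$.

By (2.2), $\varepsilon-P\varepsilon=\Psi(\ell_\varepsilon/A)$ with $\deg\ell_\varepsilon<m$ and $|\ell_\varepsilon|\le C\eta$. Therefore $E=J(AY)-\ell_\varepsilon/A$, which gives (2.3), and $P\mathbf y=\Psi JR+P\varepsilon$. The derivative of $z^j/A$ in the direction $\delta$ is $-\delta z^j/A^2$, so (1.1) gives (2.4) and (2.5). Finally, $R^+=R+\Pi(\delta Y)$ and $Y=F+E$. □

These formulae can be written in scaled variables. Put $\delta_i=h^iu_i$ and $u(\xi)=\sum_iu_i\xi^{m-i}$, so that $b^+=b+u$. Define a linear functional $Q$ by $F=\sum_kh^kQ(\xi^k)z^k$. Then

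$$R^\delta=\sum_{j\ge0}h^{m+j}\big\{\mathcal M(b\xi^j)+Q(u\xi^j)\big\}z^{m+j}. \tag{2.7}$$

Taking $u=0$ shows that $R$, and hence $E$, is $O(h^m)$. Thus

$$F_k=h^k\mathcal M(\xi^k)+O(h^m),\qquad k<m. \tag{2.8}$$

Since $\Pi(AF)=0$, the functional $Q$ vanishes on multiples of $b$. This recurrence and (2.8) give $|Q(\xi^k)|\le C^{k+1}$, which controls the tail of (2.7). They also show that if $b_n\to b$, then for each polynomial $f$,

$$Q(f)\to Q_b(f)=\mathcal M(f\bmod b).$$

Here $Q_b$ is the interpolatory quadrature rule for $\mathcal M$ whose nodes are the zeros of $b$.

The accuracy of this rule is described by the classical theory of quasi-orthogonal polynomials [12]. Let $\pi_0,\dots,\pi_m$ be the monic orthogonal polynomials of $\mathcal M$, and write

$$b=\pi_m+\sum_{i=1}^mc_i\pi_{m-i},\qquad \nu_i=\mathcal M(\pi_{m-i}^2)>0.$$

The *defect* of $b$ is the largest $i$ with $c_i\ne0$, and is zero if $b=\pi_m$. If $\operatorname{quo}_bf$ is the quotient on dividing $f$ by $b$, then $(\mathcal M-Q_b)(f)=\mathcal M(b\operatorname{quo}_bf)$. Consequently, if the defect is at most $g$, where $1\le g\le m$, then

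$$(\mathcal M-Q_b)(\xi^j)=0\quad(j<2m-g),\qquad(\mathcal M-Q_b)(\xi^{2m-g})=\nu_gc_g. \tag{2.9}$$

The final phase is the same for both algorithms. The following result is proved in the Appendix.

LEMMA 2.2. *Fix a compact neighbourhood of $\pi_m$. For large $n$, $\|P\mathbf y\|$ has a unique minimizer $\widehat b_n$ there, and $\widehat b_n=\pi_m+O(\Delta_n)$. Suppose an iterate of either algorithm has $R=O(h^{2m-1})$. Then, for large $n$, all later iterates are defined, and $j\ge1$ further steps bring the distance to $\widehat b_n$ below $(C\Delta_n)^j$.*

## 3. The Kaufman modification

Let $H(b)$ be the matrix with entries $Q_b(\xi^{i+j})$, $0\le i,j<m$.

LEMMA 3.1. *Let $b_n\to b$ with $H(b)$ nonsingular. Then the Kaufman correction is unique for large $n$, and $u_n$ tends to the solution $u$ of*

$$\mathcal M(bf)+Q_b(uf)=0,\qquad\deg f<m. \tag{3.1}$$

*Moreover, $|R^+|\le C(h|R|+h^{2m}+\eta)$.*

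*Proof.* Let $u_n^\circ$ make the first $m$ terms of (2.7) vanish. Then $u_n^\circ\to u$, and the corresponding series $R^\circ$ is $O(h^{2m})$. The correction $u_n^\circ+v$ gives $R^\delta=R^\circ+Z$, where

$$Z=\sum_{j\ge0}h^{m+j}Q(v\xi^j)z^{m+j}.$$

The part of $Z$ with $j<m$ has norm at least $h^{2m-1}|v|/C$, and the remainder has norm at most $Ch^{2m}|v|$. As $P_0$ is injective on the span of $z^m,\dots,z^{2m-1}$,

$$\|\Psi JZ\|\ge|Z|/C,\qquad |Z|\ge h^{2m-1}|v|/C. \tag{3.2}$$

Thus $K$ has full rank. At the minimum, the normal equations give

$$\|\Psi JZ\|^2=-\langle\Psi JR^\circ+\varepsilon,\Psi JZ\rangle\le C(h^{2m}+\eta)|Z|.$$

Hence $|Z|\le C(h^{2m}+\eta)$ and $v=O(\Delta_n)$. The bound for $R^+$ follows from (2.6), (2.3) and $\delta=O(h)$. □

LEMMA 3.2. *For almost every $b$, the first $m$ steps of the iteration $b\to b+u$ given by (3.1) are defined, and the successive defects are $m,m-1,\dots,0$.*

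*Proof.* By (3.1),

$$\nu_ic_i^+=(\mathcal M-Q_b)(u\pi_{m-i})=\mathcal M\big(b\operatorname{quo}_b(u\pi_{m-i})\big).$$

The quotient vanishes if $i=m$. Otherwise it is $u_1\xi^{m-i-1}$ plus lower terms. So if $b$ has defect $g$, then $c_i^+=0$ for $i\ge g$, while

$$\nu_ic_i^+=u_1\nu_{i+1}c_{i+1}+O\Big(|u|\sum_{j>i+1}|c_j|\Big),\qquad i<g. \tag{3.3}$$

The determinants of $H$ along the iteration, and the coefficients which are required not to vanish, are rational functions of the starting point. It therefore suffices to find one starting point at which they are all nonzero.

Since $Q_{\pi_m}=\mathcal M$, the matrix $H$ is positive definite near $c=0$, and there $u=-\sum c_i\pi_{m-i}+O(|c|^2)$. Suppose that, as $s\downarrow0$, the defect is $g$ and $c_i$ has exact order $s^{r+i}$ for $1\le i\le g$, where $r\ge0$. Then $u_1$ and $|u|$ have exact order $s^{r+1}$. By (3.3), $c_i^+$ has exact order $s^{2r+2+i}$ for $1\le i<g$. The hypothesis is thus reproduced with $g-1$ in place of $g$, and the starting point $c_i=s^i$ serves when $s$ is small. □

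THEOREM 3.3. *For every $\lambda\ge0$ and almost every $b^{(0)}$, the Kaufman algorithm has termination number $m$. With probability 1, for large $n$,*

$$|b_n^{(m+j)}-\widehat b_n|\le(C\Delta_n)^{j+1},\qquad j\ge0.$$

*Proof.* Lemmas 3.1 and 3.2 give the termination number. They also give $R=O(h^{m+i})$ after $i\le m-1$ steps, so Lemma 2.2 applies at iterate $m-1$. □

REMARK 3.4. Gauss-Newton on the unreduced problem has the same termination number if its linear parameters are the initial values of the differential equation, and these are started at their least squares values.

To see this, take the equivalent parameters $\alpha=(F_0,\dots,F_{m-1})$, where $F$ now represents the current model. The derivative of $F$ in the direction $\delta$ at fixed $\alpha$ is $-\Pi(\delta F)/A$. Eliminating $\alpha^+$ from the linearized problem shows that $\delta$ minimizes the norm of the right side of (2.4), formed with this $F$, and that $\alpha^+=\Phi^+\mathbf y+O(|\Pi(\delta F)|)$. If (2.8) holds, then the proof of Lemma 3.1 gives $u_n\to u$. Thus $\Pi(\delta F)=O(h^m)$, and (2.8) holds again at the next step. The agreement between these two algorithms found in [9] therefore persists here.

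## 4. The RGN algorithm

The term $\|L\delta\|^2$ depends on the direction of the residual as well as its size, so both must be followed. For $1\le g\le m$, say that a sequence of iterates has *profile $(b,E_*)$ of order $g$* if

$$b_n\to b,\qquad h^{g-2m}E_n\to E_*\quad\text{in }\mathcal W.$$

Then $h^{g-2m}R_n\to\Pi E_*$, because $R=\Pi(AE)$. By (2.7), $b$ has defect at most $g$ and $E_*$ is a polynomial of degree at most $2m-g$. By (2.3), $E_*=P_0E_*$. Set

$$\gamma=\nu_gc_g,\qquad\theta=(E_*,p_m).$$

A fixed starting point $b$ has profile $(b,\gamma p_m)$ of order $m$.

LEMMA 4.1. *For iterates with a profile of order $g$,*

$$h^{2(g-2m)}\|L\delta\|^2=\Lambda(\delta)+o(1)|\delta|^2,\qquad\Lambda(\delta)=\sum_{j<m}\frac{(E_*,\delta p_j)^2}{\kappa_j}.$$

*Suppose $\theta\ne0$. Then $\Lambda$ is positive definite. For $1\le k\le m$ there is a unique monic polynomial $\omega$ of degree $k$ with*

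$$\omega(0)=0,\qquad(E_*,\omega p_j)=0\quad(m-k<j<m). \tag{4.1}$$

*Among corrections of degree at most $k$ with $\delta_k=a$, the form $\Lambda$ is minimized by $a\omega$, and the minimum is $a^2\theta^2/\kappa_{m-k}$.*

*Proof.* The vector $L\delta$ lies in the span of the $\Psi(p_j/A)$, $j<m$, whose Gram matrix tends to $\operatorname{diag}(\kappa_j)$. The first assertion now follows from (2.5), (2.1) and (2.2).

The product $(E_*,z^ip_j)$ is zero if $i+j<m$, and is $\theta$ if $i+j=m$. So $(E_*,\delta p_{m-i})$ equals $\theta\delta_i$ plus a combination of $\delta_{i+1},\dots,\delta_m$. The remaining assertions follow from this triangular form. □

The next lemma is the main step. It shows that this penalty holds back the leading coefficients of $u$. The linearization is then exact on the remaining ones, by (2.9).

LEMMA 4.2. *Let the iterates have a profile of order $g\ge2$ with $\theta\ne0$. Put $q=\lfloor g/2\rfloor$ and $k=g-q$, and define $\omega$ by (4.1). Then the RGN correction is unique for large $n$, and the new iterates have a profile of order $q$ given by*

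$$c_i^+=c_i\ \ (i<q),\qquad c_q^+=c_q+\tau,\qquad c_i^+=0\ \ (i>q), \tag{4.2}$$

$$E_*^+=(\nu_qc_q^+-a\gamma)\,p_{2m-q}+aP_0(\omega E_*). \tag{4.3}$$

*If $g$ is odd, then $\tau=0$ and $a=-c_k$. If $g$ is even, then*

$$a=\tau=-\frac{c_q\nu_q(\nu_q-\gamma)}{(\nu_q-\gamma)^2+\theta^2/(\kappa_{m-q}\kappa_{2m-q})}. \tag{4.4}$$

*Proof.* In place of $u$, use the $m$ variables

$$x_i=h^{i-k}u_i\quad(1\le i\le q),\qquad v_j=h^{q-m+j}\{\mathcal M(b_n\xi^j)+Q(u\xi^j)\}\quad(0\le j<m-q).$$

Given $x$ and $v$, the coefficients $u_{q+1},\dots,u_m$ solve a linear system with matrix $Q(\xi^{i+j})$, $0\le i,j<m-q$. Here $i+j<2m-g$, so by (2.9) the matrix tends to a positive definite moment matrix of $\mathcal M$. Hence $(x,v)\mapsto u$ is an affine bijection for large $n$, and it has a limit as $n\to\infty$.

Hold $x$ and $v$ fixed. The limiting $u$ has degree at most $m-k$ and satisfies $\mathcal M(b\xi^j)+Q_b(u\xi^j)=0$ for $j<m-q$. In these equations $\deg(u\xi^j)<2m-g$, so $Q_b$ can be replaced by $\mathcal M$. Therefore

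$$u=\tau\pi_{m-q}-\sum_{i>q}c_i\pi_{m-i},$$

where $\tau=0$ for odd $g$ and $\tau=x_q$ for even $g$. The coefficient $a=u_k$ is $-c_k$ or $\tau$ respectively. It follows from the definition of $x$ and from (2.7) that

$$h^{-k}\delta\to\delta_*=\sum_{i<k}x_iz^i+az^k,\qquad h^{q-2m}R^\delta\to R_*=\sum_{j<m-q}v_jz^{m+j}+v_*z^{2m-q}.$$

By (2.9),

$$v_*=\mathcal M(b\xi^{m-q})+Q_b(u\xi^{m-q})=\nu_q(c_q+\tau)-a\gamma.$$

Apart from the constant $\|P\varepsilon\|^2$, the RGN objective is

$$\|\Psi JR^\delta\|^2+2\langle\varepsilon,\Psi JR^\delta\rangle+\|L\delta\|^2.$$

Divide it by $h^{2(2m-q)}$. The middle term tends to zero by (1.2) and (2.2). Since $2m-g+k=2m-q$, Lemma 4.1 shows that the limit is

$$(P_0R_*,P_0R_*)+\Lambda(\delta_*). \tag{4.5}$$

All these functions are quadratics in $(x,v)$, so their coefficients converge. The homogeneous part of (4.5) is positive definite. Indeed, its second term vanishes only if $x=0$, and its first term then vanishes only if $v=0$. The minimizers are therefore unique for large $n$, and converge to that of (4.5).

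Minimizing (4.5) over $v$ gives $P_0R_*=v_*p_{2m-q}$. Minimizing over $x_1,\dots,x_{k-1}$ gives $\delta_*=a\omega$. For odd $g$ no variable remains. For even $g$ it remains to minimize

$$\kappa_{2m-q}\{\nu_qc_q+(\nu_q-\gamma)\tau\}^2+\tau^2\theta^2/\kappa_{m-q},$$

and this gives (4.4). Finally, (2.6) gives $h^{q-2m}R^+\to R_*+\Pi(a\omega E_*)$, and (4.3) follows from (2.3). □

Starting from $(b,\gamma p_m)$, the recursion (4.2)–(4.4) runs through the orders $m,\lfloor m/2\rfloor,\dots,1$. Call $b$ *regular* if $\theta\ne0$ at each order $g\ge2$ and $\gamma\ne0$ at each order $g\ge1$. The first condition allows the recursion to continue, and the second excludes earlier termination.

LEMMA 4.3. *For all but finitely many $\lambda\ge0$, almost every $b$ is regular.*

*Proof.* The recursion makes sense for any positive definite Gram matrix $G$. It uses only rational operations on the initial coefficients $c$ and finitely many $G_{ij}$.

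Consider first

$$G_{ij}^\infty=\int_0^\infty\frac{t^{i+j}}{i!\,j!}e^{-t}\,dt.$$

The substitution $z^i\mapsto t^i/i!$ takes $(1-z)^j$ to the Laguerre polynomial of degree $j$. So in this case $p_j=\zeta^j$, where $\zeta=z-1$, and $\kappa_j=1$. Start with $c_1=\dots=c_m=s$. For small $s>0$, the following hold at each order $g$:

$$c_i=s\ \ (i<g),\qquad E_*\equiv\theta\zeta^m\pmod{\zeta^{m+\lceil g/2\rceil}},\qquad0<|\theta|\le C|\gamma|,\qquad\gamma=O(s). \tag{4.6}$$

They hold initially, as $E_*=\gamma\zeta^m$ and $\theta=\gamma=\nu_ms$. Suppose they hold at an order $g\ge2$. The congruence shows that $\omega=\zeta^k-(-1)^k$ satisfies (4.1). As $2m-q\ge m+k$, equation (4.3) gives

$$E_*^+\equiv-(-1)^ka\theta\,\zeta^m\pmod{\zeta^{m+k}}.$$

This implies the required congruence at order $q$, and $|\theta^+|=|a\theta|$. If $g$ is odd, then $a=-s$ and $\gamma^+=\nu_qs$. If $g$ is even, then (4.4) gives $a=-s(1+O(s))$ and

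$$\gamma^+=\nu_qs\,\frac{\theta^2-\gamma(\nu_q-\gamma)}{(\nu_q-\gamma)^2+\theta^2}=-s\gamma(1+O(s)).$$

In both cases (4.6) is preserved. Thus some starting vector $c^\circ$ is regular for $G^\infty$.

Each divisor in the recursion, and each $\theta$ and $\gamma$, is accordingly a quotient of polynomials in $(c,G)$ which do not vanish at $(c^\circ,G^\infty)$. Let $D(c,G)$ be the product of all these polynomials. Then $D(c^\circ,G^\infty)\ne0$, and $D(c,G)\ne0$ implies regularity.

Next, replacing $G_{ij}$ by $\chi r^{i+j}G_{ij}$, with $\chi,r>0$, does not affect regularity. It replaces $p_j$, $E_*$ and $\omega$ by

$$r^jp_j(z/r),\qquad r^{2m-g}E_*(z/r),\qquad r^k\omega(z/r).$$

It multiplies $\kappa_j$ by $\chi r^{2j}$ and $\theta$ by $\chi r^{3m-g}$, and so leaves (4.2) and (4.4) unchanged.

For $\lambda>0$, the matrix in (2.1) may therefore be replaced by

$$\widetilde G_{ij}(\lambda)=\frac{(2\lambda)^{i+j+1}}{\varrho(0)}G_{ij}=\int_0^{2\lambda}\frac{t^{i+j}}{i!\,j!}e^{-t}\frac{\varrho(t/2\lambda)}{\varrho(0)}\,dt.$$

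The first expression is entire in $\lambda$. The second tends to $G_{ij}^\infty$ as $\lambda\to+\infty$, by dominated convergence. So $D(c^\circ,\widetilde G(\lambda))$ is an entire function with a nonzero limit at $+\infty$, and it has finitely many zeros in $[0,\infty)$. For every other $\lambda>0$, the polynomial $D(\cdot,\widetilde G(\lambda))$ is not identically zero. □

THEOREM 4.4. *There is a finite set of values of $\lambda$, depending on $m$, $\varrho$ and the $w_j,\xi_j$, outside which the following holds. For almost every $b^{(0)}$, the RGN algorithm has termination number*

$$N=\lfloor\log_2m\rfloor+1.$$

*With probability 1, for large $n$,*

$$|b_n^{(N+j)}-\widehat b_n|\le(C\Delta_n)^{j+1},\qquad j\ge0.$$

*Proof.* By Lemma 4.3, $b^{(0)}$ can be taken regular. By Lemma 4.2, iterate $i$ has a profile of order $\lfloor m/2^i\rfloor$ for $i<N$. Its limit is not $\pi_m$, because $\gamma\ne0$. Iterate $N-1$ has order 1, so it has $R=O(h^{2m-1})$, and Lemma 2.2 completes the proof. □

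REMARK 4.5. For $m\le3$ no value of $\lambda$ need be excluded. Lemma 4.2 is then used at most once, with $\theta=\gamma\kappa_m$, and (4.2) and (4.4) show that $c_1^+$ is not identically zero.

## 5. Discussion

Dropping $L$ is justified in the literature by the smallness of the residual. Here the noise-free residual is $O(h^m)$ from the start, and yet dropping $L$ changes the number of steps from $\lfloor\log_2m\rfloor+1$ to $m$. The reason is that $L$ must be compared with the weak directions of $K$. Lemma 4.1 shows that it acts like Levenberg-Marquardt damping with parameter proportional to the squared noise-free residual, a choice analysed for other purposes by Yamashita and Fukushima [13].

Three points concern the scope of the results.

1. They describe full steps in exact arithmetic, with $m$ fixed as $h\to0$. No estimate uniform in $m$ is claimed, and the RGN count at the excluded values of $\lambda$ has not been determined.

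2. The parametrization matters. For $m=2$, equal amplitudes at $\xi=\pm1$, and $b=\xi^2-x^2$, equation (3.1) gives $u=x^2-1$. Applied to the coefficients, this is exact. Applied to the rates, it becomes $x\to(x+1/x)/2$, which does not terminate. A program which works with distinct zeros $x_j$ of $d$ can recover the coefficient iteration by taking the zeros of $d(x)\{1-\sum_j\delta x_j/(x-x_j)\}$ as its next iterate.

3. The limiting equations $\mathcal M(b\xi^j)=0$ are linear, and Prony's method solves them directly. The point of the theorems is that general purpose algorithms find this structure, and do so at different speeds. The exponential form enters only through the properties of $\Psi$ in Section 2 and through Lemma 4.3. The results therefore do not by themselves explain the contrast with rational fitting reported in [9].

Table 5.1 illustrates the two limiting iterations for $m=3$. The offsets $\xi_j$ are $0,\pm\sqrt3$, with amplitudes $\frac23,\frac16,\frac16$, so that $\pi_1=\xi$, $\pi_2=\xi^2-1$ and $\pi_3=\xi^3-3\xi$. The starting offsets are $-2,0,1$. The entries are exact, follow from (3.1), (4.2) and Lemma 2.2, and hold for every $\lambda\ge0$.

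TABLE 5.1. *Limiting coefficients $(c_1,c_2,c_3)$ for three clustered exponentials*

| step | Kaufman | RGN |
|---|---|---|
| 0 | $(1,1,1)$ | $(1,1,1)$ |
| 1 | $(-2,-3,0)$ | $(1,0,0)$ |
| 2 | $(-6/5,0,0)$ | $(0,0,0)$ |
| 3 | $(0,0,0)$ | $(0,0,0)$ |

The first Kaufman step removes one coefficient and enlarges the other two. The first RGN step removes two and leaves the third unchanged.

## Appendix

This appendix proves Lemma 2.2. Let $X$ be $h^{1-2m}$ times the part of $R$ of degree less than $2m$. Its coefficients are $h^{1-m+j}\mathcal M((b-\pi_m)\xi^j)$, $0\le j<m$. So $X$ is an affine coordinate for the iterate, with

$$|b-\pi_m|\le C|X|,\qquad R=h^{2m-1}(X+T_nX),$$

where $T_n$ is linear with norm $O(h)$. Fix a ball $|X|\le\rho$, and let $O_1$ denote a bound on that ball for both a quantity and its first derivative in $X$.

We have $A=1+O_1(h)$. The $m\times m$ systems defining $\ell$ and $\ell_\varepsilon$ in Lemma 2.1 have uniformly bounded inverses, and their matrices have uniformly bounded derivatives in $A$. Using (2.2) for the noise terms gives

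$$J(A)=J(1)+O_1(h),\qquad E=O_1(h^{2m-1}).$$

An increment $U$ in $X$ corresponds linearly to a correction with $|\delta|\le Ch|U|$ and $\Pi(\delta Y)=h^{2m-1}(U+T_nU)$. Since $F=Y-E$, equations (2.4) and (2.5) give

$$h^{1-2m}K\delta=\Psi\{J(1)+O_1(h)\}U,\qquad h^{1-2m}L\delta=O_1(h)U,$$

$$h^{1-2m}JR=J(1)X+O_1(h).$$

Let $\Gamma_n$ be the Gram matrix of the vectors $\Psi J(1)z^{m+j}$, $0\le j<m$. It is independent of $X$ and has a positive definite limit. By (2.2), the normal equations of either algorithm take the form

$$\{\Gamma_n+O_1(h)\}U=-\Gamma_nX+O_1(\Delta_n).$$

Thus $X^+=X+U=O_1(\Delta_n)$. For large $n$ each iteration maps the ball into itself and contracts with constant $O(\Delta_n)$. Its fixed point is the unique stationary point of $\|P\mathbf y\|^2$ in the ball.

It remains to identify this point. On the given compact neighbourhood, the argument for (3.2), with $\mathcal M$ in place of $Q$ and $v=b-\pi_m$, gives $\|\Psi JR\|\ge|R|/C$. Hence

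$$\|P\mathbf y\|^2-\|\varepsilon\|^2=\|\Psi JR\|^2+2\langle\varepsilon,\Psi JR\rangle-\|\varepsilon-P\varepsilon\|^2\ge|R|^2/C-C\eta|R|-C\eta^2.$$

At $b=\pi_m$ the left side is nonpositive. Every minimizer therefore has $|R|\le C\eta$, and so $X=O(\Delta_n)$. It is an interior stationary point lying in the ball, and must be the fixed point. Choosing $\rho$ large enough for the ball to contain the given iterate completes the proof. □

## References

[1] S. Barthelmé and K. Usevich, *Spectral properties of kernel matrices in the flat limit*, SIAM J. Matrix Anal. Appl., 42 (2021), pp. 17–57.

[2] D. Batenkov, G. Goldman, and Y. Yomdin, *Super-resolution of near-colliding point sources*, Inf. Inference, 10 (2021), pp. 515–572.

[3] G. Chen, P. Xue, M. Gan, J. Chen, W. Guo, and C. L. P. Chen, *Variable projection algorithms: theoretical insights and a novel approach for problems with large residual*, arXiv:2402.13865, 2024.

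[4] G. Golub and V. Pereyra, *The differentiation of pseudo-inverses and nonlinear least squares problems whose variables separate*, SIAM J. Numer. Anal., 10 (1973), pp. 413–432.

[5] M. Kalra, M. Ferreira Da Costa, and K. Lee, *Characterization of the basin of convexity for multi-snapshot spike deconvolution via variable projection*, arXiv:2607.09593, 2026.

[6] L. Kaufman, *A variable projection method for solving separable nonlinear least squares problems*, BIT, 15 (1975), pp. 49–57.

[7] S. Michelena, M. Ferreira Da Costa, and J. Picheral, *Local geometry of least squares for unmixing signals with parameter-dependent dictionaries*, arXiv:2605.00585, 2026.

[8] D. P. O'Leary and B. W. Rust, *Variable projection for nonlinear least squares problems*, Comput. Optim. Appl., 54 (2013), pp. 579–593.

[9] M. R. Osborne, *Separable least squares, variable projection, and the Gauss-Newton algorithm*, Electron. Trans. Numer. Anal., 28 (2007), pp. 1–15.

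[10] M. R. Osborne and G. K. Smyth, *A modified Prony algorithm for exponential function fitting*, SIAM J. Sci. Comput., 16 (1995), pp. 119–138.

[11] A. Ruhe and P. Wedin, *Algorithms for separable nonlinear least squares problems*, SIAM Rev., 22 (1980), pp. 318–337.

[12] J. Shohat, *On mechanical quadratures, in particular, with positive coefficients*, Trans. Amer. Math. Soc., 42 (1937), pp. 461–496.

[13] N. Yamashita and M. Fukushima, *On the rate of convergence of the Levenberg-Marquardt method*, Computing Suppl., 15 (2001), pp. 239–249.

[14] N. Zvonarev and N. Golyandina, *Image space projection for low-rank signal estimation: modified Gauss-Newton method*, arXiv:1803.01419, 2018.
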